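# A short proof of strong convergence to a common solution of a finite family of variational inequality problems for Lipschitz monotone mappings

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $A_1,\dots,A_N$ be Lipschitz monotone mappings from a nonempty closed convex subset of a real Hilbert space $H$ into $H$, and suppose that their variational inequality problems have a common solution. We give a short, self-contained proof that the viscosity extragradient process of Alghamdi, Shahzad and Zegeye converges strongly to a common solution, under the parameter conditions of their main theorem and for every contraction constant $\rho<1$. The proof examines only the steps at which the squared distance to the prospective limit falls by at most $\varepsilon\alpha_n$, where $\alpha_n$ is the weight of the contraction. It needs no lemma on real sequences, no division into cases, no preliminary bound on the iterates and no maximal monotone operators. It also covers the minimum-norm variant of the process.

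*Keywords:* Extragradient method, monotone mapping, strong convergence, variational inequality, viscosity approximation.

*2020 MSC:* 47H05, 47J20, 47J25, 65K15.

## 1. Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $P_C$ is the metric projection onto $C$. We say that $A:C\to H$ is *$L$-Lipschitz* when
$$\|Ax-Ay\|\le L\|x-y\|\qquad(x,y\in C),$$
and *monotone* when
$$\langle Ax-Ay,x-y\rangle\ge 0\qquad(x,y\in C).$$
A *contraction* is a $\rho$-Lipschitz mapping with $0\le\rho<1$. The variational inequality problem for $A$ asks for an element of
$$VI(C,A)=\{z\in C:\ \langle Az,x-z\rangle\ge0\ \text{ for all }x\in C\}.$$

For monotone $L$-Lipschitz mappings in Euclidean space, Korpelevich [6] introduced the extragradient method
$$y_n=P_C[x_n-\gamma Ax_n],\qquad x_{n+1}=P_C[x_n-\gamma Ay_n],\qquad 0<\gamma<1/L. \tag{1.1}$$
Nadezhkina and Takahashi [11] proved weak convergence of a relaxed version in Hilbert space. A standard way to obtain strong convergence is to mix in, with a vanishing weight, a fixed vector (Halpern [4]) or the value of a contraction (Moudafi [10]).

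In 2016, Alghamdi, Shahzad and Zegeye [1] applied this idea to two monotone $L$-Lipschitz mappings $A_1,A_2$ with $\mathcal F=VI(C,A_1)\cap VI(C,A_2)\neq\emptyset$. Given a contraction $f:C\to C$ and $x_0\in C$, they set
$$\begin{cases}
y_n=P_C[x_n-\gamma_nA_1x_n],\qquad z_n=P_C[x_n-\gamma_nA_2x_n],\\
x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)\big(a_nx_n+b_nP_C[x_n-\gamma_nA_1y_n]+c_nP_C[x_n-\gamma_nA_2z_n]\big).
\end{cases}\tag{1.2}$$
The weights $a_n,b_n,c_n\in[e,1)$, where $e>0$, have sum $1$, and
$$0<a\le\gamma_n\le b,\quad bL<1,\qquad 0<\alpha_n\le c<1,\quad \alpha_n\to0,\quad \sum_n\alpha_n=\infty. \tag{1.3}$$
Their main result [1, Theorem 3.1] states that $\{x_n\}$ converges strongly to the unique $x^*\in\mathcal F$ with $\langle (I-f)(x^*),x-x^*\rangle\ge0$ for all $x\in\mathcal F$.

The difficulty is that $d_n=\|x_n-x^*\|^2$ need not decrease. The proof in [1] first bounds the iterates. It then uses Xu's lemma [14] if $\{d_n\}$ is eventually decreasing and Maingé's lemma [8] if it is not, and it identifies weak limits through a maximal monotone operator. As printed, it requires $\rho<\frac12$, because of the factor $1-2\rho$ in [1, (3.12)], although standard estimates can remove this restriction.

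Shorter presentations of such arguments are known. Saejung and Yotkaew [13] and He and Yang [5] put the case distinction into lemmas on real sequences. Aoyama and Kohsaka [2] proved a general viscosity theorem for sequences of quasinonexpansive mappings, and Kraikaew and Saejung [7] treated a Halpern-type subgradient extragradient method. Recently, Barros, Guigues, Behling and Santos [3, Lemma 3.1] gave a sequence lemma with a short direct proof, which first shows that $\liminf d_n=0$ and then excludes oscillation. These routes still call for a bound on the iterates, followed by a separate result on real sequences that carries the difficulty.

*Can both of these stages be omitted?*

We show that they can. Fix $\varepsilon>0$ and call the step $n$ *slow* if it lowers $d_n$ by at most $\varepsilon\alpha_n$. There are always infinitely many slow steps, since $\sum\alpha_n=\infty$. At slow steps, one inequality bounds the iterates, forces the residuals to zero and makes $d_{n+1}$ eventually $O(\varepsilon)$. At every other step $d_n$ decreases, so this last estimate persists. The argument treats any finite number of mappings and every $\rho<1$ at once. Its relation to earlier ideas is described in Remark 3.5.

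## 2. Preliminaries

We use the following textbook facts without proof. A contraction of a nonempty complete metric space into itself has exactly one fixed point. Bounded sequences in $H$ have weakly convergent subsequences, and closed convex sets are weakly closed. The projection onto a nonempty closed convex set $K$ is $1$-Lipschitz, and
$$z=P_Kx\iff z\in K\ \text{ and }\ \langle x-z,v-z\rangle\le0\ \text{ for all }v\in K. \tag{2.1}$$

Let $x,w\in H$, $v\in C$ and $z=P_C[x-w]$. By (2.1), $\langle w,z-v\rangle\le\langle x-z,z-v\rangle$, which is the same as
$$\|z-v\|^2\le\|x-v\|^2-\|x-z\|^2-2\langle w,z-v\rangle. \tag{2.2}$$

The next two lemmas are classical, and we prove both. The second is Korpelevich's estimate with an arbitrary comparison point, as in Nemirovski [12].

**Lemma 2.1** (Minty [9]). *Let $A:C\to H$ be monotone and Lipschitz. Then*
$$VI(C,A)=\{z\in C:\ \langle Av,z-v\rangle\le0\ \text{ for all }v\in C\}.$$
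*In particular, $VI(C,A)$ is closed and convex.*

*Proof.* If $z\in VI(C,A)$ and $v\in C$, then $\langle Av,z-v\rangle\le\langle Az,z-v\rangle\le0$. For the converse, take $v=z+t(x-z)$ with $x\in C$ and $0<t\le1$, divide by $t$, and let $t\to0$. □

**Lemma 2.2.** *Let $A:C\to H$ be monotone and $L$-Lipschitz. For $x\in C$ and $\gamma>0$, put $y=P_C[x-\gamma Ax]$ and $u=P_C[x-\gamma Ay]$. Then, for every $v\in C$,*
$$\|u-v\|^2+(1-\gamma L)\big(\|x-y\|^2+\|y-u\|^2\big)+2\gamma\langle Av,y-v\rangle\le\|x-v\|^2. \tag{2.3}$$

*Proof.* Two applications of (2.2) give
$$\begin{aligned}
\|u-v\|^2&\le\|x-v\|^2-\|x-u\|^2-2\gamma\langle Ay,u-v\rangle,\\
\|y-u\|^2&\le\|x-u\|^2-\|x-y\|^2-2\gamma\langle Ax,y-u\rangle.
\end{aligned}$$
Their sum is
$$\|u-v\|^2+\|x-y\|^2+\|y-u\|^2+2\gamma\langle Ay,y-v\rangle\le\|x-v\|^2+2\gamma\langle Ay-Ax,y-u\rangle.$$
Now use $\langle Ay,y-v\rangle\ge\langle Av,y-v\rangle$ and $2\langle Ay-Ax,y-u\rangle\le L(\|x-y\|^2+\|y-u\|^2)$. □

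## 3. Main Result

We allow $N$ mappings and let $f$ take values in $H$, since this does not lengthen the proof. The process (1.2) is the case $N=2$, $f(C)\subset C$.

**Theorem 3.1.** *Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. Let $A_1,\dots,A_N:C\to H$ be monotone and $L$-Lipschitz, with $\mathcal F=\bigcap_{i=1}^NVI(C,A_i)\ne\emptyset$, and let $f:C\to H$ be a contraction with constant $\rho\in[0,1)$. Starting from any $x_0\in C$, define*
$$\begin{cases}
y_{ni}=P_C[x_n-\gamma_nA_ix_n],\qquad u_{ni}=P_C[x_n-\gamma_nA_iy_{ni}]\qquad(1\le i\le N),\\
x_{n+1}=P_C\Big[\alpha_nf(x_n)+(1-\alpha_n)\Big(b_{n0}x_n+\sum_{i=1}^Nb_{ni}u_{ni}\Big)\Big].
\end{cases}\tag{3.1}$$
*Assume that (1.3) holds, that $b_{n0}\ge0$ and $b_{ni}\ge e>0$ for $1\le i\le N$, and that $\sum_{i=0}^Nb_{ni}=1$. Then $\{x_n\}$ converges strongly to the unique $x^*\in\mathcal F$ such that*
$$\langle (I-f)(x^*),x-x^*\rangle\ge0\quad\text{for all }x\in\mathcal F. \tag{3.2}$$

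*Proof.* By Lemma 2.1, $\mathcal F$ is closed and convex. By (2.1), the solutions of (3.2) in $\mathcal F$ are the fixed points of the contraction $P_{\mathcal F}f:C\to C$, so there is exactly one, $x^*$. Put
$$g=f(x^*)-x^*,\qquad d_n=\|x_n-x^*\|^2,\qquad r_n=\sum_{i=1}^N\big(\|x_n-y_{ni}\|^2+\|y_{ni}-u_{ni}\|^2\big),$$
and let $\theta=1-\rho^2>0$ and $\kappa=(1-c)\,e\,(1-bL)>0$.

**Step 1: the basic inequality.** We have $x_{n+1}=P_C[x^*+m_n+\alpha_ng]$, where $m_n$ is the convex combination
$$m_n=\alpha_n\big(f(x_n)-f(x^*)\big)+(1-\alpha_n)\Big(b_{n0}(x_n-x^*)+\sum_{i=1}^Nb_{ni}(u_{ni}-x^*)\Big).$$
Since $\langle A_ix^*,y_{ni}-x^*\rangle\ge0$, the convexity of $\|\cdot\|^2$ and (2.3) with $v=x^*$ give
$$\|m_n\|^2\le\alpha_n\rho^2d_n+(1-\alpha_n)d_n-\kappa r_n.$$
Hence (2.2), with $x=x^*+m_n$, $w=-\alpha_ng$ and $v=x^*$, yields
$$d_{n+1}\le(1-\theta\alpha_n)d_n-\kappa r_n+2\alpha_n\langle g,x_{n+1}-x^*\rangle. \tag{3.3}$$

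**Step 2: the slow steps.** Fix $\varepsilon>0$ and let
$$J=\{n:\ d_n\le d_{n+1}+\varepsilon\alpha_n\}.$$
This set is infinite, for otherwise $\sum\alpha_n=\infty$ would force $d_n\to-\infty$. For $n\in J$, substitute the defining inequality into (3.3) and divide by $\alpha_n$ to get
$$\theta d_{n+1}+\kappa\,\frac{r_n}{\alpha_n}\le\varepsilon+2\langle g,x_{n+1}-x^*\rangle. \tag{3.4}$$
The right side is at most $\varepsilon+2\|g\|\sqrt{d_{n+1}}$. So $d_{n+1}$ is bounded on $J$, and therefore so are $d_n$ and $r_n/\alpha_n$. Thus $r_n\to0$ along $J$, and along $J$ we obtain
$$y_{ni}-x_n\to0,\qquad u_{ni}-x_n\to0,\qquad \|x_{n+1}-x_n\|\le\alpha_n\|f(x_n)-x_n\|+\sum_{i=1}^N\|u_{ni}-x_n\|\to0.$$

Choose a subsequence of $J$ along which $d_{n+1}$ tends to $\ell=\limsup_{n\in J}d_{n+1}$ and $x_{n+1}$ converges weakly to some $z\in C$. Along it, $y_{ni}\rightharpoonup z$ for each $i$, and (2.3) gives, for every $v\in C$,
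$$\langle A_iv,z-v\rangle=\lim\,\langle A_iv,y_{ni}-v\rangle\le\lim\frac{\|x_n-v\|^2-\|u_{ni}-v\|^2}{2\gamma_n}=0,$$
because $\gamma_n\ge a$. By Lemma 2.1, $z\in\mathcal F$. Passing to the limit in (3.4) and using (3.2), we find
$$\theta\ell\le\varepsilon+2\langle g,z-x^*\rangle\le\varepsilon.$$

**Step 3: the remaining steps.** By Step 2, there is $n_0\in J$ such that $d_{n+1}\le2\varepsilon/\theta$ for all $n\in J$ with $n\ge n_0$. For $n\notin J$ we have $d_{n+1}<d_n$, so by induction the same bound holds for all $n\ge n_0$. Since $\varepsilon$ was arbitrary, $x_n\to x^*$. □

When $f$ maps $C$ into $C$, the outer projection in (3.1) acts on a point of $C$ and can be deleted. Taking $N=2$ and $(b_{n0},b_{n1},b_{n2})=(a_n,b_n,c_n)$, we recover [1, Theorem 3.1] in full.

**Corollary 3.2.** *Let $A_i:C\to H$ be monotone and $L_i$-Lipschitz for $i=1,2$, with $\mathcal F=VI(C,A_1)\cap VI(C,A_2)\neq\emptyset$, and let $f:C\to C$ be any contraction. Assume (1.3) with $L=\max\{L_1,L_2\}$, and let $a_n,b_n,c_n\in[e,1)$, where $e>0$, have sum $1$. Then, for every $x_0\in C$, the sequence (1.2) converges strongly to the unique solution $x^*\in\mathcal F$ of (3.2).*

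The same observation with general $N$ gives [1, Corollary 3.6]. For a constant mapping $f$, (2.1) identifies the limit as a projection. The choice $u=0$, $N=2$ below gives [1, Theorem 3.8].

**Corollary 3.3.** *Under the assumptions of Theorem 3.1, let $f(x)=u$ for all $x\in C$, where $u\in H$. Then the sequence (3.1) converges strongly to $P_{\mathcal F}u$. For $u=0$, the limit is the common solution of minimum norm.*

*Remark 3.4.* The proof rests only on the textbook facts and the two lemmas proved in Section 2. Boundedness is needed only on $J$, where it follows from (3.4). The work usually done by the lemmas of Xu and Maingé, or by those of [3, 5, 13], is done by two observations: $J$ is infinite, and $d_n$ decreases off $J$. The single estimate (2.3) supplies both the descent in Step 1 and the identification of weak limits in Step 2.

*Remark 3.5.* The closest earlier idea is due to Maingé [8], who controls a sequence through the indices at which it increases. There may be only finitely many such indices, which is why a second case and Xu's lemma appear. Conditions on subsequences along which the decrease tends to zero occur in [3, 5, 13]. The estimate (3.3) is of a standard type, and dividing a residual by $\alpha_n$ is a familiar device in work on self-adaptive Halpern-type methods. The simplification offered here is the tolerance $\varepsilon\alpha_n$ in the definition of $J$. It is large enough to make $J$ infinite, and small enough that (3.4) yields boundedness, vanishing residuals and the final estimate together.

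## 4. Numerical example

The iterates in the following example can be computed exactly. Its contraction constant exceeds $\frac12$.

**Example 4.1.** Let $C=H=\mathbb R^3$ and
$$A_1(\xi,\eta,\tau)=(-\eta,\xi,0),\qquad A_2=-A_1,\qquad f(\xi,\eta,\tau)=\big(1,0,\tfrac56\xi\big).$$
Both $A_i$ are monotone and $1$-Lipschitz, and $\rho=\frac56$. The set $\mathcal F$ is the third coordinate axis, and $x^*=0$ because $P_{\mathcal F}f(0)=0$.

With $\gamma_n=\frac12$, $a_n=b_n=c_n=\frac13$ and $\alpha_n=\frac1{n+2}$, the process (1.2) for $x_n=(\xi_n,\eta_n,\tau_n)$ becomes
$$(n+2)\,x_{n+1}=\big(1,0,\tfrac56\xi_n\big)+(n+1)\big(\tfrac56\xi_n,\tfrac56\eta_n,\tau_n\big).$$
For $x_0=(6,0,0)$, induction gives
$$x_n=\frac1{n+1}\Big(6,\ 0,\ 5\sum_{k=1}^n\frac1k\Big)\to0,$$
in agreement with Corollary 3.2. Table 1 lists some values to four decimals.

| $n$ | 0 | 1 | 9 | 99 | 999 | 9999 |
|---|---|---|---|---|---|---|
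| $\xi_n$ | 6.0000 | 3.0000 | 0.6000 | 0.0600 | 0.0060 | 0.0006 |
| $\tau_n$ | 0.0000 | 2.5000 | 1.4145 | 0.2589 | 0.0374 | 0.0049 |

Table 1

**Example 4.2.** The condition $b_{ni}\ge e$ for $i\ge1$ cannot be weakened to $b_{ni}>0$. Take $C=H=\mathbb R$, $N=1$, $A_1=I$, $f\equiv1$, $\gamma_n=\frac12$ and $b_{n1}=\alpha_n=\frac1{n+2}$. Then $\mathcal F=\{0\}$ and
$$x_{n+1}=\alpha_n+(1-\alpha_n)\big(1-\tfrac14\alpha_n\big)x_n.$$
If $x_n\ge\frac45$, then $x_{n+1}\ge\alpha_n+\frac45\big(1-\frac54\alpha_n\big)=\frac45$. So the sequence starting at $x_0=1$ does not converge to $0$. In particular, the one-mapping statement [1, Corollary 3.4] should be read with $\inf_n(1-a_n)>0$, in which case it follows from Theorem 3.1.

## References

[1] M. A. Alghamdi, N. Shahzad, H. Zegeye, *Construction of a common solution of a finite family of variational inequality problems for monotone mappings*, J. Nonlinear Sci. Appl., **9** (2016), 1645–1657.

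[2] K. Aoyama, F. Kohsaka, *Viscosity approximation process for a sequence of quasinonexpansive mappings*, Fixed Point Theory Appl., **2014** (2014), Article 17.

[3] P. Barros, V. Guigues, R. Behling, L.-R. Santos, *New operator designs for Halpern iterations with explicit rates under Hölder error bounds*, arXiv:2601.14451 (2026).

[4] B. Halpern, *Fixed points of nonexpanding maps*, Bull. Amer. Math. Soc., **73** (1967), 957–961.

[5] S. He, C. Yang, *Solving the variational inequality problem defined on intersection of finite level sets*, Abstr. Appl. Anal., **2013** (2013), Article 942315.

[6] G. M. Korpelevich, *The extragradient method for finding saddle points and other problems*, Ekonom. i Mat. Metody, **12** (1976), 747–756.

[7] R. Kraikaew, S. Saejung, *Strong convergence of the Halpern subgradient extragradient method for solving variational inequalities in Hilbert spaces*, J. Optim. Theory Appl., **163** (2014), 399–412.

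[8] P. E. Maingé, *Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization*, Set-Valued Anal., **16** (2008), 899–912.

[9] G. J. Minty, *Monotone (nonlinear) operators in Hilbert space*, Duke Math. J., **29** (1962), 341–346.

[10] A. Moudafi, *Viscosity approximation methods for fixed-points problems*, J. Math. Anal. Appl., **241** (2000), 46–55.

[11] N. Nadezhkina, W. Takahashi, *Weak convergence theorem by an extragradient method for nonexpansive mappings and monotone mappings*, J. Optim. Theory Appl., **128** (2006), 191–201.

[12] A. Nemirovski, *Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems*, SIAM J. Optim., **15** (2004), 229–251.

[13] S. Saejung, P. Yotkaew, *Approximation of zeros of inverse strongly monotone operators in Banach spaces*, Nonlinear Anal., **75** (2012), 742–750.

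[14] H. K. Xu, *Another control condition in an iterative method for nonexpansive mappings*, Bull. Austral. Math. Soc., **65** (2002), 109–113.
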